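# Transferring Classical Lower Bounds to Quantum Spectrum Testing: With Constant Slack in the Distance, the Optimal Exponent Is 7/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal P$ be a symmetric property of probability vectors. Write $C(\mathcal P,\epsilon)$ for the number of samples needed to $\epsilon$-test whether a distribution has $\mathcal P$, and $Q(\mathcal P,\epsilon)$ for the number of copies needed to $\epsilon$-test whether the spectrum of a mixed state has it. O'Donnell and Wright [OW15] observed that $Q\ge C$. We determine how far the exponent in this bound can be improved.

- For every $\mathcal P$, every $\epsilon>0$ and every slack $0<\gamma\le\frac12$, we have $Q(\mathcal P,\epsilon)\ge\gamma^{O(1)}\,C(\mathcal P,\epsilon+\gamma)^{7/4}$.
- The exponent $7/4$ is optimal. For fixed $\epsilon<\frac14$, testing for a certain spectrum with two distinct eigenvalues takes $\Theta(d^{2/3})$ samples and $\Theta(d^{7/6})$ copies. With no slack, no exponent above $1$ is possible.
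- A quantum tester that must also accept all spectra $\gamma$-close to $\mathcal P$ needs $\gamma^{O(1)}C^2/\log^2(2C)$ copies, where $C=C(\mathcal P,\epsilon+\gamma)$. For constant $\gamma$ this is optimal, including the logarithm.

## 1 Introduction

Suppose a device emits copies of an unknown mixed state $\rho\in\mathbb C^{d\times d}$, and we wish to test a property of its eigenvalues. If we know the eigenbasis, we can measure in it, and the task becomes one of classical distribution testing. If we do not, the task can be much more expensive. This paper asks whether it is *always* much more expensive.

Let $\Delta_d$ be the set of probability vectors of length $d$. Define $d^{\rm sym}_{\rm TV}(\alpha,\beta)=\frac12\|\alpha^\downarrow-\beta^\downarrow\|_1$, where $\downarrow$ denotes sorting. This is the least total variation distance over all relabelings.

**Definition 1.1.** Let $\mathcal Y,\mathcal Z\subseteq\Delta_d$ be symmetric, i.e., closed under permuting coordinates.

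- $C(\mathcal Y,\mathcal Z)$ is the least positive number of samples with which a tester can accept every distribution in $\mathcal Y$ and reject every distribution in $\mathcal Z$, each with probability at least $2/3$.
- $Q(\mathcal Y,\mathcal Z)$ is the corresponding number of copies of a state whose spectrum lies in $\mathcal Y$ or $\mathcal Z$.
- $\mathcal Z^\gamma$ is the set of vectors within $d^{\rm sym}_{\rm TV}$-distance $\gamma$ of some member of $\mathcal Z$.

When $\mathcal Y=\mathcal P$ and $\mathcal Z$ consists of the vectors at distance at least $\epsilon$ from $\mathcal P$, we write $C(\mathcal P,\epsilon)$ and $Q(\mathcal P,\epsilon)$. Running time is not counted.

### 1.1 Classical lower bounds as quantum lower bounds

O'Donnell and Wright [OW15, Section 1.1] record that
$$Q(\mathcal P,\epsilon)\ge C(\mathcal P,\epsilon)\tag{1}$$
for every symmetric $\mathcal P$. They point out that the two sides have the same order when $\mathcal P$ is the property of having support size one.

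At constant accuracy, the standard examples with growing complexity lie far above (1).

| Task | Samples | Copies |
|---|---|---|
| Testing uniformity [Pan08, OW15] | $\sqrt d$ | $d$ |
| Rényi entropy of integer order $k\ge2$ [AOST17, AISW20] | $d^{1-1/k}$ | $d^{2-2/k}$ |
| Learning the sorted vector [VV11, Wan26, BST26] | $d/\log d$ | $d^2/\log^4d$ |

It is tempting to guess that every classical lower bound gets squared, up to logarithms. We show that this is true for tolerant testing and false for ordinary property testing.

### 1.2 Related work

Pelecanos et al. [PTTW25] gave numerical evidence that spectra with matching moments are hard to distinguish. Nearly quadratic lower bounds for spectrum estimation were then proved by Fanizza, O'Donnell and Wadhwa [FOW26], by Lee and Jo [LJ26], and by Wang [Wan26]. Bakshi, Singh and Tan [BST26] matched Wang's bound.

The closest of these works to ours is Wang's master theorem. It turns a pair of moment-matched priors into a lower bound for estimating a functional $\mathrm{tr}\,\phi(d\rho)/d$. Our theorems assume nothing about the form of the property, or about how its classical lower bound was proved. To our knowledge, (1) was the best bound of that generality.

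### 1.3 Our results

Our main result improves (1) by a polynomial for all properties at once. Throughout, $K$ is an absolute constant, which we have not optimized.

**Theorem 1.2.** *For every $d$, all symmetric $\mathcal Y,\mathcal Z\subseteq\Delta_d$, and $0<\gamma\le\frac12$,*
$$Q(\mathcal Y,\mathcal Z^\gamma)\ge\gamma^K\,C(\mathcal Y,\mathcal Z)^{7/4}.$$
*In particular, $Q(\mathcal P,\epsilon)\ge\gamma^K C(\mathcal P,\epsilon+\gamma)^{7/4}$ for every symmetric $\mathcal P$ and $\epsilon>0$.*

The exponent is attained by a property consisting of a single spectrum.

**Theorem 1.3.** *Let $m$ be even and $d=m^4+m^6$. Let $\mathcal P_m$ be the property of having $m^4$ entries equal to $1/(2m^4)$ and $m^6$ entries equal to $1/(2m^6)$. For each fixed $0<\epsilon<\frac14$,*
$$C(\mathcal P_m,\epsilon)=\Theta(d^{2/3})\qquad\text{and}\qquad Q(\mathcal P_m,\epsilon)=\Theta(d^{7/6}).$$

The slack $\gamma$ cannot be dropped: without it, (1) is tight up to a constant at every order of magnitude (Proposition 5.1). With slack on both sides, the exponent rises to $2$.

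**Theorem 1.4.** *In the setting of Theorem 1.2, if $C=C(\mathcal Y,\mathcal Z)$ is finite, then*
$$Q(\mathcal Y^\gamma,\mathcal Z^\gamma)\ge\gamma^K\,C^2/\log^2(2C).$$

For constant $\gamma$ this is also tight. Valiant and Valiant [VV11] give constants $\epsilon_1<\epsilon_2$ for which separating distance at most $\epsilon_1$ from uniform and distance at least $\epsilon_2$ takes $C=\Omega(d/\log d)$ samples. By [BST26, Theorem 1.1], $O(d^2/\log^4d)$ copies estimate a spectrum to any constant accuracy. Hence $Q(\mathcal Y^\gamma,\mathcal Z^\gamma)=O(C^2/\log^2C)$ for $\gamma=(\epsilon_2-\epsilon_1)/4$. The same example shows that Theorem 1.4 recovers Wang's optimal $\Omega(d^2/\log^4d)$ bound at small constant accuracy, using [VV11] as a black box.

### 1.4 Overview of our techniques

We prove Theorem 1.2 by building a classical tester, patterned on P. Valiant's canonical tester [Val08]. From about $N$ samples it learns the probabilities of the letters it has seen, and it estimates eight power sums of the rest. It accepts if some $\alpha\in\mathcal Y$ fits the data.

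For soundness, suppose that $\alpha\in\mathcal Y$ and $\beta\in\mathcal Z$ both fit. We move $\beta$ slightly, so that $N^{7/4}$ copies, up to a factor $\gamma^{O(1)}$, cannot tell it from $\alpha$. Valiant also perturbs distributions to match moments, but he may move both. We cannot move $\alpha$, since $\mathcal Y$ might contain nothing else.

The exponent arises as follows. Classically, the $k$th power sum of the small probabilities is known to within $N^{1/2-k}$. With $n$ copies it is visible only to within about $n^{-k/2}$ (Section 3). Moving $\beta$ alone always repairs the first three power sums (Section 4), but it cannot always repair the fourth (Section 5). Solving $N^{1/2-4}=n^{-2}$ gives $n=N^{7/4}$.

## 2 Preliminaries

Constants in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ are absolute, except where $\epsilon$ is said to be fixed.

### 2.1 Vectors and measures

All measures are finitely supported on $[0,\infty)$, and nonnegative unless called signed. We identify a vector $x\in\mathbb R_{\ge0}^D$ with the measure placing unit mass at each $x_i$. Put $p_k(\nu)=\int t^k\,d\nu$, so that $p_0(x)=D$. By Hölder's inequality, $k\mapsto p_k(\nu)$ is log-convex. Define
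$$d_1(\mu,\nu)=\int_0^\infty|\mu(t,\infty)-\nu(t,\infty)|\,dt=\sup_f\int f\,d(\mu-\nu),$$
where $f$ ranges over $1$-Lipschitz functions with $f(0)=0$. This distance depends only on $\mu-\nu$, and it is at most $p_1(\mu)+p_1(\nu)$. For vectors of equal length, $d_1(x,y)=\|x^\downarrow-y^\downarrow\|_1$.

**Fact 2.1.** *Let $M\ge1$, and let $\nu$ be a measure on $[0,R]$ with $p_0(\nu)\le D+M$. There is $z\in[0,R]^D$ with $d_1(z,\nu)\le MR$ and $|p_k(z)-p_k(\nu)|\le MR^k$ for all $k\ge1$.*

*Proof.* Define $z$ by $\#\{i:z_i>t\}=\min(D,\lfloor\nu(t,\infty)\rfloor)$ for $t\ge0$. The two tail functions differ by at most $M$. Integrate against $kt^{k-1}$. ∎

### 2.2 Weak Schur sampling

Weak Schur sampling on $n$ copies of a state with spectrum $\alpha$ returns a partition $\lambda\vdash n$, whose law is denoted $\mathrm{SW}^n_\alpha$. For a permutation $\pi$, let $p_\pi(\alpha)$ be the product of $p_k(\alpha)$ over its cycle lengths $k$. We use three facts from [OW15, Section 2].

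1. If a central element $\sum_\pi a_\pi\pi\in\mathbb C[\mathfrak S_n]$ acts on the irrep $\lambda$ as the scalar $a(\lambda)$, then $\mathbf E[a(\lambda)]=\sum_\pi a_\pi p_\pi(\alpha)$.
2. The number of rows $\ell(\lambda)$ is distributed as the length of the longest strictly decreasing subsequence of a word drawn from $\alpha^{\otimes n}$.
3. Any tester for a spectral property can be replaced by one that sees only $\lambda$.

Call $\alpha$ and $\beta$ *$n$-indistinguishable* if no $n$-copy tester accepts all states of spectrum $\alpha$ and rejects all states of spectrum $\beta$, each with probability at least $2/3$. By the third fact, this holds if $d_{\rm TV}(\mathrm{SW}^n_\alpha,\mathrm{SW}^n_\beta)<1/3$.

We also use standard facts about the symmetric group [OV96]. The irrep $\lambda\vdash m$ restricts to $\mathfrak S_{m-1}$ as the multiplicity-free sum of the irreps obtained by deleting a box. Consequently, the centralizer of $\mathfrak S_{m-1}$ in $\mathbb C[\mathfrak S_m]$ is commutative. On the irrep $\lambda$, each eigenvalue of a Jucys–Murphy element $\sum_{i<j}(i\ j)$, with $j$ fixed, is the content of a box of $\lambda$. It is therefore greater than $-\ell(\lambda)$.

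### 2.3 Poisson sampling

If we draw $\mathrm{Poi}(N)$ samples from $\beta$, the letter counts are independent $\mathrm{Poi}(N\beta_i)$ variables. For $c\sim\mathrm{Poi}(t)$, the falling factorial $c^{\downarrow k}$ satisfies
$$\mathbf E[c^{\downarrow k}]=t^k,\qquad\mathbf{Var}[c^{\downarrow k}]=\sum_{j=1}^k\binom kj^2j!\,t^{2k-j}.\tag{2}$$
Our testers abort if a Poisson sample size exceeds $100$ times its mean. This adds at most $.01$ to their error probability.

## 3 Hardness of distinguishing spectra with nearby power sums

Since we cannot randomize the eigenvalues of a yes-instance, we need a bound for two arbitrary fixed spectra.

**Proposition 3.1.** *Let $\alpha,\beta$ be probability vectors with all entries at most $\tau=1/(100\sqrt n)$. Put $\delta_k=p_k(\alpha)-p_k(\beta)$ and $\Gamma=\sum_{k\ge2}(8n)^k\delta_k^2$. Then*
$$d_{\rm TV}(\mathrm{SW}^n_\alpha,\mathrm{SW}^n_\beta)\le\tfrac12\sqrt\Gamma+\tfrac1{100}.$$

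The proof grows the Young diagram one box at a time. Discarding atypical diagrams in order to control Jucys–Murphy elements is a device also found in [FOW26, Ind26].

### 3.1 Proof of Proposition 3.1

View $\mathbb C[\mathfrak S_0]\subseteq\dots\subseteq\mathbb C[\mathfrak S_n]$ as matrix algebras through the regular representation of $\mathfrak S_n$. Let $\mathrm{tr}$ be the normalized trace, which extracts the coefficient of the identity. Let $e_\lambda\in\mathbb C[\mathfrak S_m]$ be the central projection for $\lambda\vdash m$.

For a word $w$ of length $m$, let $G_w$ be the sum of the permutations fixing $w$. This is a positive multiple of a projection. With $w\sim\alpha^{\otimes m}$, define
$$A_m=\mathbf E[G_w]=\sum_{\pi\in\mathfrak S_m}p_\pi(\alpha)\pi,\qquad A^{(j)}_{m,i}=\mathbf E[\alpha_{w_i}^jG_w],\qquad A_m^{(j)}=A^{(j)}_{m,m}.$$
The element $A_m$ is central in $\mathbb C[\mathfrak S_m]$, and $\mathrm{tr}(A_me_\lambda)=\mathrm{SW}^m_\alpha(\lambda)$. The element $A_m^{(j)}$ commutes with $\mathfrak S_{m-1}$, and $0\preceq A_m^{(j)}\preceq\tau^jA_m$. Define the elements $B$ in the same way from $\beta$.

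Appending a letter $a$ gives $G_{wa}=\bigl(1+\sum_{i:w_i=a}(i\ \ m{+}1)\bigr)G_w$. Therefore
$$A^{(j)}_{m+1}=p_{j+1}(\alpha)A_m+\sum_{i=1}^m(i\ \ m{+}1)\,A^{(j+1)}_{m,i}.\tag{3}$$

**Step 1: a lower bound on short diagrams.** Let $h=\lfloor1/(2\tau)\rfloor$, and let $\Pi_m$ be the sum of $e_\lambda$ over $\lambda\vdash m$ with $\ell(\lambda)\le h$. By the branching rule, $\Pi_{m+1}\preceq\Pi_m$. We claim that
$$\Pi_{m+1}A_{m+1}\succeq\tfrac12\Pi_{m+1}A_m.\tag{4}$$
Indeed, (3) gives $A_{m+1}=\mathbf E[(1+J_w)G_w]$, where
$$J_w=\sum_i\alpha_{w_i}(i\ \ m{+}1)=\int_0^\tau\sum_{i:\,\alpha_{w_i}>t}(i\ \ m{+}1)\,dt.$$
Each integrand is conjugate in $\mathfrak S_{m+1}$ to a Jucys–Murphy element. So $J_w\succeq-\tau h\succeq-\frac12$ on the range of $\Pi_{m+1}$. Since $J_w$ commutes with $G_w$, (4) follows.

By induction, $A_m$ is invertible on the range of $\Pi_m$. Write $A_m^{-1}$ for this inverse, extended by zero. All of this applies to $B$ as well.

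**Step 2: a contracting recursion.** Define the self-adjoint elements
$$F_m^{(j)}=A_m^{(j)}A_{m-1}^{-1}-B_m^{(j)}B_{m-1}^{-1},\qquad E^{(j)}_{m,i}=A^{(j)}_{m,i}A_m^{-1}-B^{(j)}_{m,i}B_m^{-1},$$
and put $u_m^{(j)}=\mathrm{tr}\bigl(A_{m-1}(F_m^{(j)})^2\bigr)$. By (3),
$$F^{(j)}_{m+1}=\delta_{j+1}\Pi_m+\sum_{i=1}^m(i\ \ m{+}1)\,E^{(j+1)}_{m,i}.$$
These $m+1$ terms are supported on different left cosets of $\mathfrak S_m$, so the cross terms in $\mathrm{tr}(A_mF^*F)$ vanish. For different $i$, the elements $E^{(j+1)}_{m,i}$ are conjugate under $\mathfrak S_m$. Hence $u_1^{(j)}=\delta_{j+1}^2$, and
$$u^{(j)}_{m+1}\le\delta_{j+1}^2+m\,\mathrm{tr}\bigl(A_m(E^{(j+1)}_{m,m})^2\bigr).\tag{5}$$

To bound the last term, we work in the commutative centralizer of $\mathfrak S_{m-1}$. On the range of $\Pi_m$, put $W=A_mA_{m-1}^{-1}$ and $X=B_m^{(j)}B_m^{-1}$. There we have $W\succeq\frac12$ by (4), as well as $0\preceq X\preceq\tau^j$ and
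$$WE^{(j)}_{m,m}=F_m^{(j)}-XF_m^{(0)}.$$
It follows that
$$\mathrm{tr}\bigl(A_m(E^{(j)}_{m,m})^2\bigr)=\mathrm{tr}\bigl(\Pi_mA_{m-1}W^{-1}(F_m^{(j)}-XF_m^{(0)})^2\bigr)\le4u_m^{(j)}+4\tau^{2j}u_m^{(0)}.\tag{6}$$

Let $U_m=\sum_{j\ge0}(8n)^ju_m^{(j)}$. Since $\delta_1=0$, we have $U_1=\Gamma/(8n)$. For $m<n$, (5) and (6) give
$$U_{m+1}\le\frac\Gamma{8n}+\frac12\sum_{j\ge1}(8n)^ju_m^{(j)}+\frac12u_m^{(0)}\sum_{j\ge1}(8n\tau^2)^j\le\frac\Gamma{8n}+\frac{U_m}2.$$
Thus $u_m^{(0)}\le U_m\le\Gamma/(4n)$ for all $m\le n$.

**Step 3: the chain rule.** By (3), $\mathrm{tr}(A_me_\mu)=\mathrm{tr}(A_{m-1}e_\mu)$ for $\mu\vdash m-1$. So the numbers $\mathrm{tr}(A_me_\lambda e_\mu)/\mathrm{tr}(A_{m-1}e_\mu)$ are the transition probabilities $\mu\to\lambda$ of a Markov chain. It adds one box per step and has law $\mathrm{SW}^m_\alpha$ at time $m$. Form the same chain for $\beta$, and stop each chain when it first has $h$ rows.

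Suppose $\ell(\mu)<h$. The two transition probabilities $\mu\to\lambda$ are $\kappa W_A$ and $\kappa W_B$. Here $\kappa=\mathrm{tr}(e_\lambda e_\mu)/\mathrm{tr}(e_\mu)$, and $W_A,W_B$ are the values of $A_mA_{m-1}^{-1}$ and $B_mB_{m-1}^{-1}$ on the range of $e_\lambda e_\mu$. Both values are at least $\frac12$, because $\ell(\lambda)\le h$.

The Kullback–Leibler divergence of this step is at most its chi-squared distance, which is at most $2\sum_\lambda\kappa\,(W_A-W_B)^2$. Averaging over $\mu$ under the $\alpha$-chain gives at most $2u_m^{(0)}$. The stopped chains therefore have divergence at most $\Gamma/2$. By Pinsker's inequality, their total variation distance is at most $\frac12\sqrt\Gamma$.

It remains to add the probability that the $\alpha$-chain is stopped. Any $h$ independent letters are strictly decreasing with probability at most $1/h!$. As $h\ge49\sqrt n$,
$$\Pr[\ell(\lambda)\ge h]\le\binom nh\frac1{h!}\le\Bigl(\frac{e^2n}{h^2}\Bigr)^h\le\frac1{100}.\qquad∎$$

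### 3.2 From measures to spectra

We will use Proposition 3.1 through the next lemma. It permits large eigenvalues and fractional multiplicities, and it preserves the dimension.

**Lemma 3.2.** *Let $\alpha=(a,x/N)\in\Delta_d$, where $N>0$ and $x\in[0,R]^D$. Let $M\ge1$, and let $\nu$ be a measure on $[0,R]$ with*
$$p_0(\nu)\le D+M,\qquad|p_k(\nu)-p_k(x)|\le MR^k\quad(k\ge1).$$
*If $p_1(x)\ge400MR\sqrt n>0$, there is $z\in\mathbb R^D_{\ge0}$ with $d_1(z,\nu)\le3MR$ such that $(a,z/N)$ lies in $\Delta_d$ and is $n$-indistinguishable from $\alpha$.*

*Proof.* Round $\nu$ to a vector $z'$ using Fact 2.1. Put $s=p_1(x)$ and $s'=p_1(z')$, so that $|s-s'|\le2MR\le s'$. Let $z=(s/s')z'$. Then $z\in[0,2R]^D$ and $d_1(z,\nu)\le3MR$. Since $p_k(z')\le s'R^{k-1}$, for $k\ge2$ we have
$$|p_k(z)-p_k(x)|\le k2^{k-1}\frac{|s-s'|}{s'}p_k(z')+2MR^k\le2M(k2^{k-1}+1)R^k\le(4MR)^k.$$
Now $4MR/s\le1/(100\sqrt n)$. So Proposition 3.1 applies to $x/s$ and $z/s$ with $\Gamma<10^{-6}$, and these two spectra are $n$-indistinguishable.

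The channel $\sigma\mapsto\mathrm{diag}(a)\oplus(s/N)\sigma$ turns states with these spectra into states with spectra $\alpha$ and $(a,z/N)$. The latter pair is therefore also $n$-indistinguishable. ∎

## 4 A 7/4-power transfer theorem

This section proves Theorem 1.2. We may assume that $\gamma$ is below a small absolute constant. It is enough to obtain slack $O(\gamma)$, since rescaling $\gamma$ only changes $K$.

### 4.1 The classical tester

Let $K_0$ be a large absolute constant, and put $\sigma_k(x)=\sqrt{p_k(x)+p_{2k-1}(x)}$.

**Consistency Tester.** Given an integer $N$ and samples from $\beta$:

1. Draw $N$ samples, and let $S$ be the set of letters seen.
2. Draw $O(N/\gamma^2)$ fresh samples, and let $\hat\beta$ be their empirical distribution.
3. Draw $\mathrm{Poi}(N)$ fresh samples, with counts $c_i$. Put $\hat p_k=\sum_{i\notin S}c_i^{\downarrow k}$.
4. Call $\alpha\in\Delta_d$ *consistent* if, with $x=(N\alpha_i)_{i\notin S}$,
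$$\|\alpha_S-\hat\beta_S\|_1\le\gamma,\qquad p_k(x)\le K_0N\ \ (1\le k\le15),\qquad|\hat p_k-p_k(x)|\le K_0\sigma_k(x)\ \ (1\le k\le8).$$
Accept if and only if some $\alpha\in\mathcal Y$ is consistent.

**Lemma 4.1.** *The true distribution $\beta$ is consistent with probability at least $.9$.*

*Proof.* With $N'$ samples in step 2, Cauchy–Schwarz gives $\mathbf E\|\beta_S-\hat\beta_S\|_1\le\sqrt{N/N'}$, because $|S|\le N$. For $y=(N\beta_i)_{i\notin S}$,
$$\mathbf E[p_k(y)]\le\sum_i(N\beta_i)^ke^{-N\beta_i}\le(k-1)!\,N.$$
Markov's inequality now handles the first two conditions. Given $S$, (2) shows that $\hat p_k$ has mean $p_k(y)$ and variance $O(\sigma_k(y)^2)$. Chebyshev's inequality handles the third. ∎

Soundness will follow from a deterministic statement.

**Proposition 4.2.** *Suppose $N\ge\mathrm{poly}(1/\gamma)\,n^{4/7}$, and $\alpha,\beta$ are consistent with the same data. Then some $\beta'\in\Delta_d$ with $d^{\rm sym}_{\rm TV}(\beta,\beta')=O(\gamma)$ is $n$-indistinguishable from $\alpha$.*

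### 4.2 Repairing three moments

The next lemma turns approximate agreement of three moments into exact agreement, while moving only one of the two measures. Its constants do not depend on how many scales the measures occupy.

**Lemma 4.3.** *Let $\mu,\nu$ be measures on $[0,R_0]$ with $p_0(\mu)=p_0(\nu)$ and $p_1(\nu)>0$. Suppose that $|p_k(\mu)-p_k(\nu)|\le\eta\,p_k(\nu)$ for $k=1,2,3$, where $0<\eta\le\gamma^3/100$. Then there is a measure $\nu'$ on $[0,4R_0/\gamma^2]$ such that:*

1. *$p_k(\nu')=p_k(\mu)$ for $0\le k\le3$;*
2. *$d_1(\nu',\nu)\le7\gamma\,p_1(\nu)$;*
3. *$|p_j(\nu')-p_j(\mu)|\le|p_j(\nu)-p_j(\mu)|+\mathrm{poly}(1/\gamma)\,\eta\,p_j(\nu)$ for $4\le j\le8$.*

*Proof.* Write $m_k=p_k(\nu)$. In the first two cases below, $\nu$ is nearly concentrated at one point. There we take $\nu'=\mu$, and only item 2 needs proof.

**Case 1: $m_0m_2<(1+\gamma^2)m_1^2$.** Let $t_0=m_1/m_0$. Then $\int(t-t_0)^2d\nu\le\gamma^2m_1^2/m_0$. The same integral against $\mu$ is at most $(\gamma^2+4\eta)m_1^2/m_0$. By Cauchy–Schwarz, both measures are within $d_1$-distance $2\gamma m_1$ of the measure with mass $m_0$ at $t_0$.

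**Case 2: $m_1m_3<(1+\gamma^2)m_2^2$.** Let $t_0=m_2/m_1$. Then $\int t(t/t_0-1)^2d\nu\le\gamma^2m_1$. The same integral against $\mu$ is at most $(\gamma^2+5\eta)m_1\le2\gamma^2m_1$.

Let $f$ be $1$-Lipschitz with $f(0)=0$. For $t>0$,
$$\Bigl|\frac{f(t)}t-\frac{f(t_0)}{t_0}\Bigr|\le\frac{|f(t)-f(t_0)|}{t_0}+\frac{|f(t)|\,|t_0-t|}{t\,t_0}\le2\Bigl|\frac t{t_0}-1\Bigr|.$$
Multiply by $t$, integrate, and apply Cauchy–Schwarz. We find that $\int f\,d\nu$ is within $2\gamma m_1$ of $m_1f(t_0)/t_0$, and that $\int f\,d\mu$ is within $4\gamma m_1$ of $p_1(\mu)f(t_0)/t_0$. These two reference values differ by at most $\eta m_1$. Hence $d_1(\mu,\nu)\le7\gamma m_1$.

**Case 3: neither inequality holds.** We remove a small fraction of $\nu$ and replace it by a two-point Gauss quadrature. Put $\theta=100\eta/\gamma^2\le\gamma$, and for $0\le k\le3$ let
$$q_k=\theta m_k+p_k(\mu)-m_k.$$
Then $|q_k/(\theta m_k)-1|\le\gamma^2/100$. Consequently $q_0q_2\ge(1+\gamma^2/2)q_1^2$ and $q_1q_3>q_2^2$. Define
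$$\varphi(t)=t^2-st+c,\qquad s=\frac{q_0q_3-q_1q_2}{q_0q_2-q_1^2},\qquad c=\frac{q_1q_3-q_2^2}{q_0q_2-q_1^2}.$$
Direct substitution gives
$$q_2-sq_1+cq_0=0,\qquad q_3-sq_2+cq_1=0.\tag{7}$$

We have $\varphi(0)>0$ and $\varphi(q_1/q_0)=(q_1/q_0)^2-q_2/q_0<0$. So $\varphi$ has roots $0<t_-<q_1/q_0<t_+$. Let $\omega$ be the measure on these roots with mass $q_0$ and first moment $q_1$. By (7), its next two moments are $q_2$ and $q_3$. Moreover,
$$t_+\le s\le\frac{q_0q_3}{q_0q_2-q_1^2}\le\frac3{\gamma^2}\cdot\frac{q_3}{q_2}\le\frac4{\gamma^2}\cdot\frac{m_3}{m_2}\le\frac{4R_0}{\gamma^2}.$$

Take $\nu'=(1-\theta)\nu+\omega$. Item 1 holds by the choice of $q_k$. Item 2 holds because $d_1(\omega,\theta\nu)\le q_1+\theta m_1\le3\gamma m_1$. For item 3, log-convexity gives $m_3(m_3/m_2)^{j-3}\le m_j$, and so
$$p_j(\omega)\le q_3t_+^{j-3}\le2\theta(4/\gamma^2)^{j-3}m_j.$$
Thus $|p_j(\nu')-m_j|=|p_j(\omega)-\theta m_j|\le\mathrm{poly}(1/\gamma)\,\eta\,m_j$. ∎

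### 4.3 Wrapping up the lower bound

*Proof of Proposition 4.2.* Let $x=(N\alpha_i)_{i\notin S}$ and $y=(N\beta_i)_{i\notin S}$, both of length $D$. Consistency gives $\|\alpha_S-\beta_S\|_1\le2\gamma$. If $p_1(x)<\gamma N$, then $\|\alpha-\beta\|_1\le6\gamma$, and we take $\beta'=\alpha$. So assume that $p_1(x)\ge\gamma N$.

Append $M$ ones to each of $x$ and $y$, forming $\tilde x$ and $\tilde y$. Here $M=\Theta(\gamma^{-18})$ with a large constant, and we may assume that $M\le N$. Both new vectors have $p_k=O(N)$ for $1\le k\le15$. By consistency,
$$|p_k(\tilde x)-p_k(\tilde y)|\le K_0\bigl(\sigma_k(\tilde x)+\sigma_k(\tilde y)\bigr)=O(\sqrt N)\qquad(1\le k\le8).\tag{8}$$

For $v\in\{\tilde x,\tilde y\}$, let $r(v)=\max_{1\le k\le3}\sigma_k(v)/p_k(v)$. Since $p_{2k-1}(v)\le p_k(v)^{2-1/k}$ and $p_k(v)\ge M$, we have $r(v)\le2M^{-1/6}$.

For $1\le k\le3<j\le8$, log-convexity gives
$$p_j^2\le p_k\,p_{2j-k}\qquad\text{and}\qquad p_j^2\,p_{2k-1}\le p_k^2\,p_{2j-1}.$$
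For the second inequality, write each of $j,j,2k-1$ as a convex combination of $k$ and $2j-1$. The three weights on $2j-1$ sum to $1$. Together the inequalities show that $p_j^2\sigma_k^2/p_k^2\le p_{2j-k}+p_{2j-1}$, whence
$$r(v)\,p_j(v)=O(\sqrt N)\qquad(4\le j\le8).\tag{9}$$

Let $\eta=3K_0\max(r(\tilde x),r(\tilde y))$. Our choice of $M$ ensures that $\eta\le\gamma^3/100$. For $k\le3$, (8) bounds $|p_k(\tilde x)-p_k(\tilde y)|$ by $\frac\eta3(p_k(\tilde x)+p_k(\tilde y))$. This forces $p_k(\tilde x)\le2p_k(\tilde y)$, so the difference is at most $\eta\,p_k(\tilde y)$.

We also have $\eta\,p_j(\tilde y)=O(\sqrt N)$ for $4\le j\le8$. If the maximum defining $\eta$ is attained at $\tilde y$, this is (9). Otherwise, combine (9) for $\tilde x$ with the bound $p_j(\tilde y)\le p_j(\tilde x)+O(\sqrt N)$ from (8).

Apply Lemma 4.3 with $\mu=\tilde x$ and $\nu=\tilde y$. The bound on $p_8$ shows that all their entries are $O(N^{1/8})$. So $\nu'$ and $x$ are supported on $[0,R]$, for some $R$ with $N^{1/8}\le R=O(N^{1/8}/\gamma^2)$. We compare their power sums.

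- For $0\le k\le3$, we have $p_k(\nu')-p_k(x)=M$.
- For $4\le k\le8$, the difference is at most $\mathrm{poly}(1/\gamma)\sqrt N$ in absolute value, and $\sqrt N\le R^4\le R^k$.
- For $k>8$, both power sums are at most $R^{k-8}\,\mathrm{poly}(1/\gamma)N\le\mathrm{poly}(1/\gamma)R^k$.

So $\nu'$ satisfies the moment hypotheses of Lemma 3.2 with some $M'=\mathrm{poly}(1/\gamma)$, $M'\ge M$, in place of $M$. The remaining hypothesis follows from $\gamma N\ge400M'R\sqrt n$. This holds once $N^{7/8}\ge\mathrm{poly}(1/\gamma)\sqrt n$, which is our assumption on $N$.

We obtain $\beta'=(\alpha_S,z/N)$, which is $n$-indistinguishable from $\alpha$. Finally,
$$d_1(z,y)\le d_1(z,\nu')+d_1(\nu',\tilde y)+d_1(\tilde y,y)\le3M'R+7\gamma(N+M)+M=O(\gamma N),$$
and hence $d^{\rm sym}_{\rm TV}(\beta,\beta')=O(\gamma)$. ∎

*Proof of Theorem 1.2.* Let $n=Q(\mathcal Y,\mathcal Z^{O(\gamma)})$, with the constant from Proposition 4.2. We may assume that $n$ is finite. Run the Consistency Tester with $N=\lceil\mathrm{poly}(1/\gamma)n^{4/7}\rceil$, and suppose the true distribution $\beta$ is consistent.

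If $\beta\in\mathcal Y$, the tester accepts. If $\beta\in\mathcal Z$ and some $\alpha\in\mathcal Y$ were consistent, then $\alpha$ would be $n$-indistinguishable from a member of $\mathcal Z^{O(\gamma)}$. This contradicts the definition of $n$, so the tester rejects. By Lemma 4.1, $C(\mathcal Y,\mathcal Z)\le\mathrm{poly}(1/\gamma)\,n^{4/7}$.

The statement about $\mathcal P$ follows because a vector that is $\gamma$-close to an $(\epsilon+\gamma)$-far vector is $\epsilon$-far. ∎

## 5 Testing a two-level spectrum

This section proves Theorem 1.3. Put $v=1/(2m^4)$ and $u=1/(2m^6)$, and fix $\alpha\in\mathcal P_m$.

### 5.1 The quantum upper bound

Define
$$g(t)=\frac{(t-u)^2(t-v)^2}{uv^2}=\sum_{k=0}^4g_kt^k,\qquad H(\beta)=\sum_{i=1}^dg(\beta_i).$$
Then $H(\alpha)=0$. We have $g_4=8m^{14}$, $|g_3|\le16m^{10}$ and $g_2\le12m^6$. In particular, $|g_k|\le16m^{7k/2}$ for $k=2,3,4$.

We need two lower bounds on $H$. For the first, round each $\beta_i$ to the nearer of $u$ and $v$, obtaining a vector $r$. The other value is at distance at least $(v-u)/2\ge v/3$ from $\beta_i$. Hence $\|\beta-r\|_2^2\le9uH(\beta)$. Since $ud\le1$, this gives $\|\beta-r\|_1\le3\sqrt{H(\beta)}$.

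The nonzero entries of $r^\downarrow-\alpha^\downarrow$ all have the same sign, so $\|r^\downarrow-\alpha^\downarrow\|_1=|p_1(r)-1|\le\|\beta-r\|_1$. Therefore
$$H(\beta)\ge d^{\rm sym}_{\rm TV}(\alpha,\beta)^2/9.\tag{10}$$

For the second bound, let $s=m^{7/2}\beta_{\max}$. If $s\ge1$, then $\beta_{\max}\ge2v$, and so
$$H(\beta)\ge g(\beta_{\max})\ge s^4/2.\tag{11}$$

**Two-Level Tester.** Given $n=Am^7$ copies:

1. Sample $\lambda\sim\mathrm{SW}^n_\beta$. For $k=2,3,4$, let $\hat p_k$ be the scalar by which the average of all $k$-cycles acts on the irrep $\lambda$.
2. Accept if and only if $\hat H=g_0d+g_1+\sum_{k=2}^4g_k\hat p_k\le\epsilon^2/18$.

The variance calculation is of the kind used in [OW15, AISW20]. By Section 2.2, $\mathbf E[\hat p_k]=p_k(\beta)$ and $\mathbf E[\hat p_k^2]=\mathbf E[p_{cc'}(\beta)]$, where $c,c'$ are independent uniformly random $k$-cycles. Disjoint cycles contribute at most $p_k(\beta)^2$.

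The two supports share exactly $j\ge1$ points with probability $O(n^{-j})$. In that case, every orbit of $cc'$ in their union contains a shared point. Indeed, an orbit follows $c'$ until it enters the support of $c$, and then follows $c$ until it reaches a shared point. So there are at most $j$ orbits on these $2k-j$ points. Since $p_l(\beta)\le\beta_{\max}^{l-1}$, we get $p_{cc'}(\beta)\le\beta_{\max}^{2k-2j}$. For $A\ge1$, it follows that
$$g_k^2\,\mathbf{Var}[\hat p_k]=O\Bigl(m^{7k}\sum_{j=1}^kn^{-j}\beta_{\max}^{2k-2j}\Bigr)=O\Bigl(\frac{1+s^6}A\Bigr).$$

Thus $\hat H$ has mean $H(\beta)$ and standard deviation $O((1+s^3)/\sqrt A)$. For $\beta=\alpha$, we have $H=0$ and $s\le1$. For $\beta$ that is $\epsilon$-far, (10) and (11) give $H(\beta)\ge\epsilon^2/9$ and $1+s^3=O(H(\beta)/\epsilon^2)$. By Chebyshev's inequality, $A=O(\epsilon^{-4})$ suffices in both cases:
$$Q(\mathcal P_m,\epsilon)=O(m^7/\epsilon^4).\tag{12}$$

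### 5.2 The classical lower bound

Here the heavy letters hide collisions among the light letters, as in the closeness-testing instance of Batu et al. [BFR+13] and Valiant [Val08].

Form $\beta$ from $\alpha$ by changing half of the entries $u$ to $2u$ and the other half to $0$. Then $d^{\rm sym}_{\rm TV}(\alpha,\beta)=\frac14$. Draw $\mathrm{Poi}(cm^4)$ samples, for a small constant $c$. After a random relabeling, a tester's acceptance probability depends only on the *fingerprint*, which lists how many letters appear exactly $j$ times for each $j\ge1$.

Let $M=m^4$, and let $X=(X_j)_{j\ge0}$ count the heavy letters appearing $j$ times. It is multinomial, with $M$ trials and probabilities $q_j=\Pr[\mathrm{Poi}(c/2)=j]$. We have $q_0,q_1,q_2\ge c^2/16$.

Let $Y$ be the same multinomial with $M+1$ trials, and let $\mathbf e_i$ be the $i$th unit vector. The law of $X+\mathbf e_i$ has density $Y_i/((M+1)q_i)$ with respect to the law of $Y$. By Cauchy–Schwarz, for distinct $i,j\le2$,
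$$d_{\rm TV}(X+\mathbf e_i,X+\mathbf e_j)\le\frac12\sqrt{\frac{1/q_i+1/q_j}{M+1}}=O\Bigl(\frac1{cm^2}\Bigr).$$
By the triangle inequality, shifting $X$ by $V(\mathbf e_0-2\mathbf e_1+\mathbf e_2)$, for an integer $V\ge0$, changes its law by $O(V/(cm^2))$.

Under both $\alpha$ and $\beta$, the number $T$ of light samples is $\mathrm{Poi}(cm^4/2)$, and each light count has mean at most $c/m^2$. So some light letter appears three or more times with probability at most $c^3$. The number $V$ of light letters appearing twice has mean at most $c^2m^2$.

When no light letter appears three or more times, the fingerprint is
$$X+T\mathbf e_1+V(\mathbf e_0-2\mathbf e_1+\mathbf e_2)$$
with coordinate $0$ deleted. Condition on the light counts, which are independent of $X$, and then average. Under either distribution, the fingerprint is within total variation distance $O(c)$ of the one given by $X+T\mathbf e_1$.

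For small $c$, the two fingerprint laws are therefore within distance $1/10$. A tester using $cm^4/2$ samples can be run on our Poisson sample with probability $1-o(1)$. Hence
$$C(\mathcal P_m,\tfrac14)=\Omega(m^4).\tag{13}$$

### 5.3 Combining the bounds

Fix $0<\epsilon<\frac14$. Theorem 1.2 with $\gamma=\frac14-\epsilon$ turns (13) into $Q(\mathcal P_m,\epsilon)=\Omega(m^7)$, matching (12). With $\gamma=\epsilon/2$, it turns (12) at distance $\epsilon/2$ into $C(\mathcal P_m,\epsilon)=O(m^4)$, matching (13). Since $d=\Theta(m^6)$, Theorem 1.3 follows. ∎

### 5.4 The slack is necessary

**Proposition 5.1.** *For $0<\kappa\le\frac18$ and all sufficiently large odd $d$, there is a symmetric $\mathcal P\subseteq\Delta_d$ for which $C(\mathcal P,\frac18)$ and $Q(\mathcal P,\frac18)$ are both $\Theta(1/\kappa^2)$.*

*Proof.* Let $\alpha$ have one entry $\frac34$ and be uniform on the rest. Let $\mathcal P$ consist of the permutations of $\alpha$, together with all vectors whose largest entry is at most $\frac58+\kappa$.

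Every member of $\mathcal P$ has largest entry at most $\frac34$. Every $\frac18$-far vector has largest entry at least $\frac34+\kappa$, since moving its excess over $\frac58+\kappa$ to another coordinate puts it in $\mathcal P$. The statistic $\lambda_1/n$ estimates the largest eigenvalue with expected absolute error $O(1/\sqrt n)$ [OW16]. Hence $Q=O(1/\kappa^2)$.

Now let $\beta$ have one entry $\frac34+\kappa$ and be uniform on half of the remaining coordinates. It is $\frac18$-far from $\mathcal P$. As $d\to\infty$, the probability that a light letter repeats among $O(1/\kappa^2)$ samples from $\alpha$ or $\beta$ tends to zero. Without repeats, the fingerprint is a function of the count of the heavy letter. Distinguishing coins of bias $\frac34$ and $\frac34+\kappa$ takes $\Omega(1/\kappa^2)$ tosses, so $C=\Omega(1/\kappa^2)$. Now apply (1). ∎

## 6 Tolerant testing

This section proves Theorem 1.4. We may now move both spectra, which lets us match logarithmically many moments, in the manner of [Val08, HJW18]. As before, we take $\gamma$ small and aim for slack $O(\gamma)$.

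Let $n=Q(\mathcal Y^{O(\gamma)},\mathcal Z^{O(\gamma)})$, assumed finite. Let $L=\mathrm{poly}(1/\gamma)\sqrt n$ be sufficiently large, and put $J=\lfloor(\log_2L)/100\rfloor$.

**Tolerant Consistency Tester.**

1. Draw $O(L\log L)$ samples. Let $S$ be the set of letters with empirical frequency at least $1/(2L)$.
2. Draw $O(L/\gamma^2)$ fresh samples, with empirical distribution $\hat\beta$.
3. Draw $\mathrm{Poi}(JL)$ fresh samples, with counts $c_i$. Put $\hat p_k=J^{-k}\sum_{i\notin S}c_i^{\downarrow k}$.
4. Call $\alpha$ *consistent* if $\|\alpha_S-\hat\beta_S\|_1\le\gamma$, the vector $x=(L\alpha_i)_{i\notin S}$ has entries at most $1$, and $|\hat p_k-p_k(x)|\le L^{.6}$ for $1\le k\le J$. Accept if and only if some $\alpha\in\mathcal Y$ is consistent.

The true $\beta$ is consistent with probability at least $.9$. The first condition follows as before, because $|S|\le2L$. The second follows from a Chernoff bound and a union bound over the at most $L$ letters with $\beta_i>1/L$. Given the second condition, (2) yields
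$$\mathbf{Var}[\hat p_k]\le L\sum_{j}\binom kj(k/J)^j\le2^JL\le L^{1.01}.$$
Chebyshev's inequality and a union bound then give the third.

**Proposition 6.1.** *If $\alpha,\beta$ are consistent with the same data, there are $n$-indistinguishable $\alpha',\beta'\in\Delta_d$ within distance $O(\gamma)$ of $\alpha,\beta$ respectively.*

*Proof.* Let $x,y\in[0,1]^D$ be the two rescaled vectors. If $p_1(x)<\gamma L$, take $\alpha'=\beta'=\alpha$ as before. Otherwise $D\ge p_1(x)\ge\gamma L$.

Put $\delta_k=p_k(x)-p_k(y)$, so that $|\delta_k|\le2L^{.6}$ for $0\le k\le J$. Let $\xi$ be the signed measure on $\{0,1/J,\dots,1\}$ with these moments. Its mass at $i/J$ is obtained by applying the functional $t^k\mapsto\delta_k$ to the $i$th Lagrange polynomial. The coefficients of that polynomial have absolute values summing to at most $2^JJ^J/(i!(J-i)!)$.

Summing over $i$ shows that the positive and negative parts $\xi_+,\xi_-$ each have mass at most $2L^{.6}(4e)^J\le L^{.7}$. For our choice of $L$, this is at most $\gamma^2L\le\gamma D$. Define
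$$\mu=(1-\gamma)(x+\xi_-),\qquad\nu=(1-\gamma)(y+\xi_+),$$
where sums and multiples are those of measures. These measures have mass at most $D$, and they share their first $J$ moments. They are within $d_1$-distance $O(\gamma L)$ of $x$ and $y$ respectively.

Round $\mu$ to $x'\in[0,1]^D$ using Fact 2.1 with $M=1$. Let $\alpha'=(\alpha_S,x'/L)/\zeta$, where $\zeta=1\pm O(\gamma)$ normalizes the sum. Then $\alpha'$ is $O(\gamma)$-close to $\alpha$.

For $1\le k\le J$, we have $|p_k(\nu)-p_k(x')|\le1$. For $k>J$, both power sums are at most $2L\le2^{101k}$. Also $p_1(x')\ge\gamma L/2$. So Lemma 3.2 applies to $\alpha'$ and $\nu$ with $M=1$ and $R=2^{101}$.

It produces $\beta'=(\alpha_S,z/L)/\zeta$, which is $n$-indistinguishable from $\alpha'$ and has $d_1(z,\nu)=O(1)$. Thus $d_1(z,y)=O(\gamma L)$, and $\beta'$ is $O(\gamma)$-close to $\beta$. ∎

As in Section 4.3, the tester is correct whenever the true distribution is consistent. Therefore
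$$C=C(\mathcal Y,\mathcal Z)=O(L\log L+L/\gamma^2)\le\mathrm{poly}(1/\gamma)\sqrt n\,\log(2n).$$
Either $n\ge C^2$, or $\log(2n)\le2\log(2C)$. In both cases Theorem 1.4 follows. ∎
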